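# Online Planning of Power Flows Against Bushfires with Regret Below the Square-Root Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator who plans power flows during a bushfire must learn the spread and containment probabilities while they change. For Moore's neighborhood model, Xu et al. (2024) obtain regret of order $\sqrt{\Lambda T\ln T}$ over $T$ periods and $\Lambda$ stationary segments, and they argue that the order $\sqrt T$ is essentially unavoidable. We show that much smaller regret is possible on a large map. Consider a periodic map of $n$ nodes and the monotone parameter range, which contains subcritical, critical, and supercritical fires. Outside a parameter set of vanishing area, and for horizons up to exponential in the side of the map, the minimax regret is $\Lambda+\sqrt{\Lambda T/n}$ up to logarithmic factors. With no parameters excluded, it is at most $\Lambda^{5/6}T^{1/6}+\sqrt{\Lambda T/n}$ up to such factors. One algorithm attains both bounds for any bounded operating cost, without assumptions on estimation errors. We also treat drifting parameters and rectangular maps with several areas. The main tool is a new inequality, valid even at criticality, which shows that a fire cannot burn often at one node without becoming large.

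## 1. Introduction

A bushfire can take stations and transmission lines out of service within minutes. Dispatch decisions therefore depend on a forecast of the fire, and the forecast depends on spread and containment rates that vary with the weather. One response is to plan against an adversarial fire (Brun et al. 2026). Another is to learn the rates as the fire develops.

Xu et al. (2024) formulate the second approach as an online optimal power flow (OPF) problem driven by a stochastic cellular automaton. They adapt the change point method of Auer et al. (2019) and bound the regret by a multiple of $\sqrt{\Lambda T\ln T}$. They argue heuristically that this order is nearly optimal, since an average over $t$ periods has error of order $t^{-1/2}$. Their analysis assumes sub-Gaussian estimation errors, piecewise constant parameters, and a direct current (DC) model, and they leave the removal of each assumption open. This study addresses three questions:

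- (i) How much must a fire reveal about its parameters while it threatens the network?
- (ii) What is the optimal regret?
- (iii) Which of the three assumptions are needed?

The standard theory of non-stationary learning (Besbes et al. 2015, Huang and Wang 2023) supplies a fixed amount of data per period. Here every burning node supplies data, whereas regret arises only when the fire is next to the network. Large regret therefore requires a fire that stays near the network and also stays small. Question (i) asks whether this can happen.

Away from the threshold between extinction and survival, percolation theory suggests that it cannot. Subcritical fires die quickly (Aizenman and Barsky 1987). Supercritical fires that survive expand at linear speed (Bezuidenhout and Grimmett 1990, Hartarsky and Szabó 2022), a fact used for inference by Fiocco and van Zwet (2003). However, these estimates degenerate at the threshold, which is exactly where containment balances spread. In one space dimension, polynomial lower bounds on the width of critical clusters are known (Duminil-Copin et al. 2018, Spece 2026). Their proofs rely on the planarity of space-time and do not apply to a two-dimensional map.

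Our contributions are as follows. Rates are stated for a fixed network and up to logarithmic factors.

- (i) *An inequality between exposure and volume.* For every monotone parameter, a fire on a large map that burns $L$ times at one node burns for at least about $L^{5/3}$ node-periods in total. Outside a small parameter set, the exponent improves to $2$. To our knowledge, no inequality of this kind was known at criticality in two space dimensions.
- (ii) *The minimax regret.* On a periodic map, we prove matching upper and lower bounds of order $\Lambda+\sqrt{\Lambda T/n}$ outside that set. For all monotone parameters we prove the bound $\Lambda^{5/6}T^{1/6}+\sqrt{\Lambda T/n}$, which matches the lower bound when $T\ge\Lambda n^{3/2}$. When $n\ge T$, as for the grid sizes used by Xu et al. (2024), the dependence on the horizon falls from $\sqrt T$ to polylogarithmic and to $T^{1/6}$, respectively.
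- (iii) *Weaker assumptions.* We assume nothing about estimation errors, and we allow alternating current (AC) costs and drifting parameters.

Section 2 formulates the problem. Section 3 presents the algorithm and the results, and Section 4 concludes. The proofs are in the Electronic Companion.

## 2. Problem Formulation

We use the setting of Xu et al. (2024) with a general cost function. We write $p$ and $q$ for their probabilities $p^+$ and $p^-$.

### 2.1. Electricity network operational problem

The map $\mathcal G$ is a grid of $n$ nodes with sides at least three. It is either a rectangle or an $M\times M$ torus, that is, a square with periodic boundary. Distance is measured in king moves, and $A^+$ denotes the set of nodes within distance one of $A$.

Let $\mathcal W\subseteq\mathcal G$ be the set of nodes at which fire affects the network, namely those on a line or close to a bus. In period $t$, a feasible strategy $\pi$ costs $C_t(\pi;A)$ if $A\subseteq\mathcal W$ is burning at the end of the period. Costs are bounded, and we scale them to $[0,1]$. The cost function and the feasible set are known at the start of the period and may depend on the past of the fire.

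We assume that the expected cost can be minimized under any given law of $A$. This covers the DC model with load shedding. It also covers AC models, although we do not address their computational difficulty.

### 2.2. Bushfire spread model

The map is partitioned into areas $\mathcal G_1,\ldots,\mathcal G_H$. Let $B_t$ be the burning set at time $t$, with $B_0$ arbitrary, and let $f_j(z)=1-(1-z)^j$. Given the past, nodes are updated independently. A node $y\in\mathcal G_h$ belongs to $B_{t+1}$ with probability

$$
P_t(y)=\begin{cases}1-q_{h,t},& y\in B_t,\\ f_j(p_{h,t}),& y\notin B_t\text{ and } y\text{ has } j\text{ burning neighbors}.\end{cases}\tag{1}
$$

The parameters form an unknown deterministic sequence in $[\epsilon,1-\epsilon]$, where $\epsilon>0$ is fixed. Throughout, $c$ and $C$ denote positive constants that depend only on $\epsilon$.

We call $\theta=(p,q)$ *monotone* if it belongs to

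$$
\mathcal P=\{(p,q):\ p\ge\epsilon,\ \ \epsilon\le q\le(1-p)^8\}.
$$

The last inequality says exactly that (1) is increasing in $B_t$. It holds whenever $8p+q\le1$, and hence whenever the periods are sufficiently short. For small $\epsilon$, the set $\mathcal P$ contains parameters on both sides of the survival threshold and on the threshold itself.

We also treat fast fires that need not be monotone. In *oriented site percolation* with density $\beta$, each node of $\xi_t^+$ belongs to $\xi_{t+1}$ independently with probability $\beta$, and no other node does. Let $\beta_c$ be its survival threshold on $\mathbb Z^2$. We call $(p,q)$ *vigorous* if $\min\{p,1-q\}\ge\beta_c+\epsilon$.

The occupied columns of $\xi_t$ dominate a one-dimensional percolation of density $1-(1-\beta)^3$, whose threshold is at most $3/4$ (Liggett 1995). Hence $\beta_c<0.38$. In particular, the range $[0.7,0.9]\times[0.1,0.4]$ in the 57-bus study of Xu et al. (2024) is vigorous for $\epsilon\le 0.1$.

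### 2.3. Operational management against bushfire

In period $t=0,\ldots,T-1$, the operator has seen $B_0,\ldots,B_t$ and chooses $\pi_t$. Let $\bar C_t(\pi)=\mathbf E[C_t(\pi;B_{t+1}\cap\mathcal W)\mid B_0,\ldots,B_t]$. The regret against an operator who knows the parameters is

$$
R(T)=\mathbf E\sum_{t<T}\Big(\bar C_t(\pi_t)-\min_\pi\bar C_t(\pi)\Big).
$$

## 3. Online Optimization Algorithm

### 3.1. Information on model parameters

For a node $x$, define the *exposure* and the *volume* before time $t$ by

$$
L_t=\sum_{u<t}\mathbb I\{x\in B_u\},\qquad N_t=\sum_{u<t}|B_u|.
$$

Exposure counts the occasions on which an estimation error can be costly, and volume counts the observations. The trivial relation $L_t\le N_t$ leads to regret of order $\sqrt T$. The next theorem improves this relation by a power.

**Theorem 1.** *Let $\mathcal G$ be a torus with one area, and let $\lambda\ge20\ln(nT)$. For each $k\in[1,\infty]$ there is a set $\mathcal X_k\subseteq\mathcal P$ of area at most $C\lambda k^{-4}$, with $\mathcal X_\infty=\emptyset$, that has the following property. For every constant parameter in $\mathcal P\setminus\mathcal X_k$, every $B_0$, and every $x$, with probability at least $1-e^{-\lambda/2}$,*

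$$
L_t\le C\lambda^2\Big(\min\big\{N_t^{3/5},\,kN_t^{1/2}\big\}+\frac{N_t}{n}\Big)\qquad\text{for all }t\le T.\tag{2}
$$

*Remark.* Taking $k=\infty$ gives the exponent $3/5$ for every monotone parameter. The proof does not distinguish between phases. It uses a set function that measures how unlikely the fire is to stay small. High exposure forces this function to be large per node. An isoperimetric inequality then shows that it rises substantially when $B_t$ expands to $B_t^+$. To stay small, the fire must undo this rise in every period through the random passage from $B_t^+$ to $B_{t+1}$, which is improbable.

Several ingredients come from earlier work. Penalizing volume is the ghost field device of Aizenman and Barsky (1987). The correlation inequality in Lemma EC.1 is a form of those of Belitsky et al. (1997) and van den Berg et al. (2006), and Liggett and Steif (2006) combined such inequalities with translation invariance. Lower bounds on the effect of a single node, and their use in fluctuation estimates, go back to Durrett (1980) and Newman and Piza (1995).

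### 3.2. Online learning algorithm

The algorithm keeps two chronological lists for each area. After each period, every node that was burning adds an entry to the *containment list*, with $j_i=1$ and with outcome $O_i$ indicating that it was extinguished. Every non-burning node that had $j_i\ge1$ burning neighbors adds an entry to the *spread list*, with $O_i$ indicating that it ignited. Entries from one period follow a fixed order of the nodes. In both lists, $O_i$ has conditional mean $f_{j_i}(z_i)$, where $z_i$ is the relevant parameter in that period.

From now on, $\lambda=20\ln(nT)$.

> **Algorithm 1.** In each period $t$:
>
> 1. For each list and each $s$ from zero to its length, form the interval
> $$S_s=\Big\{z\in[\epsilon,1-\epsilon]:\ \Big|\sum_{\text{last }s\text{ entries}}\big(O_i-f_{j_i}(z)\big)\Big|\le2\sqrt{s\lambda}\Big\}.$$
> 2. Find the largest $s$ for which $S_0\cap\cdots\cap S_s$ is nonempty, and take any point of this set as the estimate.
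> 3. Choose $\pi_t$ to minimize the expected cost under the estimates.
> 4. Observe $B_{t+1}$ and extend the lists.

The window rule follows Lepski (1990); see Mazzetto and Upfal (2023) and Huang and Wang (2023) for its use under drift. It requires no knowledge of the changes or of the phase of the fire.

Let $D_x$ be the largest integer $D\ge1$ such that the square of side $2D-1$ centered at $x$ fits in the map without overlap and lies in one area. For a rectangle, $\mathcal X_k$ denotes the set in Theorem 1 for the torus whose side is the shorter side of the rectangle.

**Theorem 2.** *Partition the periods into arbitrary intervals. For an interval $I$ and a node $x$, let $\ell=|I|$, and let $\delta(x,I)$ be the largest change, between two periods of $I$, in either parameter of the area of $x$. Let $\rho(x,I)$ be any applicable entry of the table below. Then Algorithm 1 satisfies*

$$
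R(T)\le C\lambda^4\sum_{x\in\mathcal W}\sum_I\big(\rho(x,I)+|I|\,\delta(x,I)\big).
$$

| Parameters of the area of $x$ on $I$ | Torus with one area | Any map |
|---|---|---|
| Monotone | $\ell^{1/6}+\sqrt{\ell/n}$ | $\ell^{1/6}+\sqrt\ell/D_x^{1/3}$ |
| Constant and in $\mathcal P\setminus\mathcal X_k$ | $k+\sqrt{\ell/n}$ | $k\big(1+\sqrt{\ell/D_x}\big)$ |
| Vigorous | $1+\sqrt{\ell/n}$ | $1+\sqrt\ell/D_x$ |
| Arbitrary | $\sqrt\ell$ | $\sqrt\ell$ |

The last row recovers the order of Xu et al. (2024) up to logarithmic factors, and the other rows improve it. Below, $\tilde O$ hides constants and powers of $\lambda$.

**Corollary 1.** *Let $\mathcal G$ be a torus with one area.*

*(a) If the parameters are constant on each of $\Lambda$ segments and each value is monotone or vigorous, then*

$$R(T)=|\mathcal W|\cdot\tilde O\big(\Lambda^{5/6}T^{1/6}+\sqrt{\Lambda T/n}\big).$$

*(b) If each value is vigorous or lies in $\mathcal P\setminus\mathcal X_\lambda$, where $\mathcal X_\lambda$ has area at most $C\lambda^{-3}$, then*

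$$R(T)=|\mathcal W|\cdot\tilde O\big(\Lambda+\sqrt{\Lambda T/n}\big).$$

*If instead the values are drawn in advance, each with a density at most $\kappa$ on $\mathcal P$, the average regret satisfies the same bound with first term $\kappa^{1/4}\Lambda$.*

*(c) If the parameters move in $\mathcal P$ with total variation $V$ in the maximum norm, then*

$$R(T)=|\mathcal W|\cdot\tilde O\big(T^{1/6}+V^{5/11}T^{6/11}+\sqrt{T/n}+(V/n)^{1/3}T^{2/3}\big).$$

*Remark.* On a rectangle with several areas, Theorem 2 gives the rates $\Lambda^{5/6}T^{1/6}$ and $\Lambda$ of parts (a) and (b) for every node with $D_x\ge T/\Lambda$. On a large map, part (c) improves on the order $V^{1/3}T^{2/3}$, which is optimal for general convex problems with one noisy observation per period (Besbes et al. 2015).

Both terms in part (b) are necessary, even after a small set of parameters is removed.

**Theorem 3.** *Let $\epsilon\le2^{-9}$. There are absolute constants $c_0>0$ and $M_0$ with the following property. Consider a torus of side $M\ge M_0$ with one area, let $\Lambda\le T\le e^{c_0M}$, and let $\mathcal X$ be any parameter set of area at most $c_0$. There is a one-bus DC instance with $|\mathcal W|=1$ on which every algorithm has*

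$$R(T)\ge c_0\big(\Lambda+\sqrt{\Lambda T/n}\big)$$

*for some sequence with at most $\Lambda$ segments whose values are monotone, vigorous, and outside $\mathcal X$.*

## 4. Conclusions

A fire that threatens a network for long must grow, and a growing fire reveals its parameters. On a large map, the cost of learning is therefore governed by the number of changes rather than by the horizon. On the torus, Corollary 1 and Theorem 3 determine the minimax regret up to logarithmic factors in three cases: for vigorous fires, for all monotone fires outside a set of vanishing area, and for all monotone fires when $T\ge\Lambda n^{3/2}$.

Several questions remain open. We do not know whether the term $\Lambda^{5/6}T^{1/6}$ is necessary on the exceptional set, and we conjecture that it can be replaced by $\Lambda$. For parameters that are neither monotone nor vigorous, we prove only the square-root rate. We also do not claim that the dependence on $|\mathcal W|$ and $D_x$, the constants, or the logarithmic factors are optimal.

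---

# Electronic Companion: Technical Proofs

## EC.1. Proof of Theorem 1

Call a function on subsets of the torus *regular* if it is increasing, submodular, translation invariant, and zero at $\emptyset$. Submodularity means that the gain from adding a set decreases as the base set grows. Write $\mathbf E_A$ for expectation when $B_0=A$.

Fix $N\ge1$ and $\eta\in[N^{-1/2},1]$, and define

$$
a_j=\min\Big\{\frac1N,\ \frac{\eta(1+\eta)^{j-1}}n\Big\},\qquad Y_t=\sum_{u<t}a_{t-u}|B_u|,\qquad \Phi_t(A)=-\ln\mathbf E_Ae^{-Y_t}.
$$

Then $Y_t\le1$ whenever $N_t\le N$, and $a_j=1/N$ for $j\ge\lambda/\eta$. The *tilted law* with horizon $t$ has density $e^{\Phi_t(A)-Y_t}$ with respect to the law of the fire. We denote its expectation by $\tilde{\mathbf E}_{A,t}$. Under this law, the process after time $u$ follows the tilted law from $B_u$ with horizon $t-u$.

Set

$$\psi=K\lambda(\eta+1/n),$$

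where the constant $K\ge240$ is chosen in Step 5. Let $m(\theta)$ be the least $t\le T$ with $\Phi_t(\mathcal G)\ge\psi n$ under the parameter $\theta$, or $T+1$ if there is none.

**Step 1. Establishing the properties of $\Phi_t$.**

**Lemma EC.1.** *For $\theta\in\mathcal P$, each $\Phi_t$ is regular, and*

$$
\tilde{\mathbf E}_{A,t}\sum_{u<t}a_{t-u}\mathbb I\{x\in B_u\}\le\Phi_t(\mathcal G)/n,\tag{EC.1}
$$

$$
\Phi_t\le\Phi_{t+1}\le(1+\eta)\Phi_t+\eta.\tag{EC.2}
$$

*Proof.* We represent one period by independent edges. For nodes $y,z$ at distance at most one, open the directed edge $(y,z)$ with probability $p$ if $y\ne z$, and with probability $1-q/(1-p)^8$ if $y=z$. Let $E(A)$ be the set of edges with at least one endpoint in $A$, and let $\operatorname{hd}X$ be the set of heads of an edge set $X$. If $X$ is the set of open edges in $E(A)$, then $\operatorname{hd}X$ has the law (1). Indeed, all nine edges into a burning node lie in $E(A)$, and they are all closed with probability $q$.

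Let $\mu_E$ be the law of the open subset of $E$. An edge-by-edge check gives

$$\mu_E(X)\mu_{E'}(X')\le\mu_{E\cup E'}(X\cup X')\,\mu_{E\cap E'}(X\cap X').$$

Let $Q=e^{-\Phi}$ with $\Phi$ regular, and let $\phi\ge0$ be increasing. The map $\operatorname{hd}$ preserves unions, and $\operatorname{hd}(X\cap X')\subseteq\operatorname{hd}X\cap\operatorname{hd}X'$. Therefore

$$(Q\phi)(\operatorname{hd}X)\,Q(\operatorname{hd}X')\le(Q\phi)(\operatorname{hd}(X\cup X'))\,Q(\operatorname{hd}(X\cap X')).$$

The four functions theorem (Ahlswede and Daykin 1978) states that nonnegative functions with $\alpha_1(X)\alpha_2(X')\le\alpha_3(X\cup X')\alpha_4(X\cap X')$ for all $X,X'$ satisfy $\sum\alpha_1\sum\alpha_2\le\sum\alpha_3\sum\alpha_4$. Apply it to the product of the last two displays, with $E=E(A)$ and $E'=E(A')$. Since $E\cup E'=E(A\cup A')$, $E\cap E'\supseteq E(A\cap A')$, and $Q$ is decreasing,

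$$
\mathbf E_A[(Q\phi)(B_1)]\ \mathbf E_{A'}[Q(B_1)]\le\mathbf E_{A\cup A'}[(Q\phi)(B_1)]\ \mathbf E_{A\cap A'}[Q(B_1)].\tag{EC.3}
$$

We have $\Phi_0=0$ and $\Phi_t(A)=a_t|A|-\ln\mathbf E_Ae^{-\Phi_{t-1}(B_1)}$. This recursion preserves monotonicity and translation invariance. By (EC.3) with $\phi=1$, it also preserves submodularity. Hence $\Phi_t$ is regular.

For $A\subseteq A'$, (EC.3) shows that each transition of the tilted law maps increasing functions to increasing functions. The left side of (EC.1) is therefore largest at $A=\mathcal G$. There it equals $\tilde{\mathbf E}_{\mathcal G,t}Y_t/n$ by symmetry. Jensen's inequality gives $\tilde{\mathbf E}_{\mathcal G,t}Y_t\le\ln\tilde{\mathbf E}_{\mathcal G,t}e^{Y_t}=\Phi_t(\mathcal G)$, which proves (EC.1).

Finally, $a_j\le a_{j+1}\le(1+\eta)a_j$ and $a_1n\le\eta$. Thus $Y_t\le Y_{t+1}\le(1+\eta)Y_t+\eta$, and (EC.2) follows from Jensen's inequality. ∎

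**Step 2. Proving an isoperimetric inequality.** We modify $\Phi$ so that nodes of small effect have no effect at all.

**Lemma EC.2.** *Let $\Phi$ be regular with $\Phi(\mathcal G)\ge\psi n$, and define*

$$\Psi(A)=\min_{B\supseteq A}\big\{\Phi(B)-\psi|B|/2\big\}.$$

*Then $\Psi$ is regular, and the following hold.*

*(i) We have $\psi|A|\le\Phi(A)$ and $\Psi(A)\le\Phi(A)$. Every minimizer $B$ satisfies $\Phi(B)\le2\Psi(A)$.*

*(ii) For $y\in X$, we have $\Psi(X)-\Psi(X\setminus y)\le\big(\Phi(X)-\Phi(X\setminus y)-\psi/2\big)_+$.*

*(iii) If $\Psi(A)\le\psi n/8$, then $\Psi(A^+)-\Psi(A)\ge\psi\sqrt{|A|}/24$.*

*Proof.* (i) Order the nodes, and let $b_y$ be the gain in $\Phi$ from adding $y$ to all its predecessors. Submodularity gives $\Phi(A)\ge\sum_{y\in A}b_y$. Averaging over the translates of $A$ gives $\Phi(A)\ge|A|\Phi(\mathcal G)/n\ge\psi|A|$. Hence $\Phi(B)-\psi|B|/2\ge\Phi(B)/2$ for every $B$. This proves (i) and shows that $\Psi(\emptyset)=0$.

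Clearly $\Psi$ is increasing and translation invariant. It is submodular because the union and intersection of minimizers for $A$ and $A'$ are feasible for $A\cup A'$ and $A\cap A'$.

(ii) Let $B$ be a minimizer for $X\setminus y$. If $y\in B$, the difference is zero. Otherwise, use $B\cup y$ as a candidate for $X$, and note that $\Phi(B\cup y)-\Phi(B)\le\Phi(X)-\Phi(X\setminus y)$.

(iii) Assume $A\neq\emptyset$ and put $g=\Psi(A^+)-\Psi(A)$. If $z$ and $z'$ are neighbors, then $A+z'\subseteq A^++z$. Adding $A+z'$ to a set containing $A+z$ therefore raises $\Psi$ by at most $g$. It follows that every connected set $\Gamma$ satisfies

$$\Psi(A+\Gamma)\le\Psi(A)+|\Gamma|g.$$

After exchanging the axes if necessary, $A$ meets $r\ge\sqrt{|A|}$ rows. Let $\Gamma$ consist of one column and $\lceil M/r\rceil$ independent uniformly chosen rows. Then $\Gamma$ is connected and $|\Gamma|\le3n/r$. Each row lies in $A+\Gamma$ with probability at least $1-1/e$, so some choice gives $|A+\Gamma|\ge n/2$. By (i),

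$$\psi n/4\le\Psi(A+\Gamma)\le\psi n/8+3ng/r.$$

Thus $g\ge\psi r/24$. ∎

**Step 3. Bounding the exposure in short windows.**

**Lemma EC.3.** *If $\theta\in\mathcal P$ and $t\le m(\theta)$, then from any initial state,*

$$\Pr(N_t\le N,\ L_t>C\lambda N\psi)\le e^{1-\lambda}.$$

*Proof.* Discard the time $u=0$ and the times with $t-u<\lambda/\eta$. Since $1/\eta\le N\eta$, at most $2N\psi$ times are discarded. Call a remaining time $u<t$ a visit if $x\in B_u$.

For $u\ge1$ we have $\Phi_{t-u}(\mathcal G)<\psi n$. By (EC.1), from any state at such a time, the tilted expected number of visits from then on is at most $N\psi$. The tilted probability of at least $b=\lceil eN\psi\rceil$ further visits is thus at most $1/e$. By the strong Markov property, the tilted probability of at least $\lceil\lambda\rceil b$ visits is at most $e^{-\lambda}$. On $\{N_t\le N\}$ the tilted density is at least $1/e$, and the claim follows. ∎

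**Step 4. Bounding the early volume in long windows.** For $\theta=(p,q)$ and $0\le\Delta\le1$, let $\theta_\Delta=(p-\Delta,q+\Delta)$.

**Lemma EC.4.** *Suppose that $\theta,\theta_\Delta\in\mathcal P$, that $\psi\le1$, and that $m'=m(\theta_\Delta)<t\le T$. Under $\theta$, from any initial state,*

$$
\Pr\Big(N_t\le N,\ \ N_{t-m'}>\frac{C_1\lambda^{3/2}}{\psi^{3/2}(\psi+\Delta)}\Big)\le4e^{-\lambda},
$$

*where $C_1$ depends only on $\epsilon$ and not on $K$.*

*Proof.* In this proof the functions $\Phi_j$ are defined under $\theta_\Delta$, while the fire runs under $\theta$.

In each period $u<t$, start with $X=B_u^+$ and examine its nodes one at a time, deleting those that are not in $B_{u+1}$. Number all examinations consecutively. If examination $i$ concerns node $y$ in period $u$, set

$$g_i=\Phi_{t-u-1}(X)-\Phi_{t-u-1}(X\setminus y),$$

where $X$ is the set just before the examination. Thus $g_i$ is known before the outcome. A single burning node dies without offspring with probability at least $\epsilon^2$, so

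$$0\le g_i\le\Phi_{t-u-1}(\{y\})\le1+2\ln(1/\epsilon).$$

Let $Z_i$ be the conditional expectation of $e^{-Y_t}$ under $\theta_\Delta$, given the first $i$ outcomes. Let $r^2$ be the ratio of the values of $Z_i$ when $y$ is kept and when it is deleted. The other nodes of $B_{u+1}$ form a subset of $X\setminus y$ that is conditionally independent of this outcome. Submodularity therefore gives $r^2\le e^{-g_i}$.

Let $\nu$ and $\nu'$ be the probabilities of keeping $y$ under $\theta_\Delta$ and $\theta$, respectively. By (1) and the definition of $\mathcal P$, we have $\nu\in[\epsilon,1-\epsilon]$ and $\nu'\ge\nu+\epsilon\Delta$. The identity

$$(1-\nu(1-r))^2=1-\nu(1-r^2)-\nu(1-\nu)(1-r)^2$$

shows that the conditional mean of $\sqrt{Z_i/Z_{i-1}}$ under $\theta$ is

$$
\frac{1-\nu'(1-r)}{\sqrt{1-\nu(1-r^2)}}\le1-\tfrac12\nu(1-\nu)(1-r)^2-\epsilon\Delta(1-r)\le e^{-cg_i(g_i+\Delta)}.
$$

Hence both $\sqrt{Z_i}$ and $\sqrt{Z_i}\exp\big(c\sum_{i'\le i}g_{i'}(g_{i'}+\Delta)\big)$ are supermartingales with initial value at most one.

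At the start of period $u$ we have $Z\le e^{-\Phi_{t-u}(B_u)}$. On $\{N_t\le N\}$, the final value of $Z$ is at least $1/e$. Apply Markov's inequality to the first supermartingale from the first time that $\Phi_{t-u}(B_u)>2\lambda$, and to the second from time zero. Outside an event of probability at most $2e^{1/2-\lambda}\le4e^{-\lambda}$, the condition $N_t\le N$ implies

$$
\max_{u\le t}\Phi_{t-u}(B_u)\le2\lambda,\qquad\sum_ig_i(g_i+\Delta)\le C\lambda.\tag{EC.4}
$$

The rest of the argument is deterministic and assumes (EC.4). For $j\ge m'$, let $\Psi_j$ be obtained from $\Phi_j$ as in Lemma EC.2. Fix $u<t-m'$ with $B_u\ne\emptyset$, and put $j=t-u-1$. By (EC.2), $\Psi_j(B_u)\le2\lambda\le\psi n/8$. We track three changes.

- *Advancing time.* Let $B$ be a minimizer for $\Psi_j(B_u)$, so that $\Phi_j(B)\le4\lambda$. Using $B$ as a candidate for $\Psi_{j+1}(B_u)$ and applying (EC.2) gives
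$$\Psi_{j+1}(B_u)\le\Psi_j(B_u)+5\eta\lambda\le\Psi_j(B_u)+\psi/48.$$
- *Expanding the fire.* Lemma EC.2(iii) gives $\Psi_j(B_u^+)\ge\Psi_j(B_u)+\psi\sqrt{|B_u|}/24$.
- *Deleting nodes.* By Lemma EC.2(ii), examination $i$ lowers $\Psi_j(X)$ by at most
$$(g_i-\psi/2)_+\le\frac{2g_i(g_i+\Delta)}{\psi+\Delta}.$$

Together these give

$$
\Psi_{t-u-1}(B_{u+1})-\Psi_{t-u}(B_u)\ge\frac\psi{48}\sqrt{|B_u|}-\frac2{\psi+\Delta}\sum_{i\text{ in period }u}g_i(g_i+\Delta).
$$

This also holds when $B_u=\emptyset$. Sum over $u<t-m'$. The left side telescopes to at most $2\lambda$, and $\psi+\Delta\le2$, so

$$
\sum_{u<t-m'}\sqrt{|B_u|}\le\frac{C\lambda}{\psi(\psi+\Delta)}.
$$

Lemma EC.2(i) and (EC.4) also give $\sqrt{|B_u|}\le\sqrt{2\lambda/\psi}$ for these $u$. Multiplying the two bounds proves the lemma. ∎

**Step 5. Removing the exceptional set and halving the volume.** Choose $K$ so that $C_1K^{-3/2}\le1/2$. For each $N\in\{1,2,4,\ldots\}$ with $N\le2nT$, take

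$$
(\eta,\Delta)=\begin{cases}(N^{-2/5},\ 0),&N\le k^{10},\\ (kN^{-1/2},\ k^{-3/2}N^{-1/4}),&N>k^{10}.\end{cases}
$$

In both cases $N\eta=\min\{N^{3/5},kN^{1/2}\}$ and $\eta^{3/2}(\eta+\Delta)\ge1/N$. The threshold in Lemma EC.4 is therefore at most $N/2$.

Let $\mathcal X_k$ consist of all $\theta\in\mathcal P$ such that, for some such $N$, either $\theta_\Delta\notin\mathcal P$ or $m(\theta_\Delta)>2m(\theta)$. Values of $N$ with $\Delta=0$ contribute nothing, so $\mathcal X_\infty=\emptyset$.

To bound the area, fix $N$ and put $\mathcal P'=\{\theta\in\mathcal P:\theta_\Delta\in\mathcal P\}$. The boundary of $\mathcal P$ has bounded length, so $\mathcal P\setminus\mathcal P'$ has area at most $C\Delta$. On $\mathcal P'$, the fire under $\theta$ stochastically dominates the fire under $\theta_\Delta$, and hence $m(\theta_\Delta)\ge m(\theta)\geq 1$. A change of variables gives

$$
\int_{\mathcal P'}\ln\frac{m(\theta_\Delta)}{m(\theta)}\,d\theta\le\int_{\mathcal P\setminus\mathcal P'}\ln m(\theta)\,d\theta\le C\Delta\ln(T+1).
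$$

By Markov's inequality, this $N$ contributes area at most $C\lambda\Delta$. Summing over $N>k^{10}$ bounds the area of $\mathcal X_k$ by $C\lambda k^{-4}$.

Now let $\theta\in\mathcal P\setminus\mathcal X_k$. We claim that for each $t\le T$ and each $N$ there is a deterministic $s\le t$ such that, outside an event of probability $10e^{-\lambda}$,

$$
N_t\le N\quad\Longrightarrow\quad N_s\le N/2\ \text{ and }\ L_t-L_s\le C\lambda N\psi.\tag{EC.5}
$$

If $\psi>1$, take $s=0$ and use $L_t\le N_t$. Otherwise take $s=(t-m(\theta_\Delta))_+$. Lemma EC.4 bounds $N_s$ when $s>0$. The interval $[s,t)$ splits into two windows of length at most $m(\theta)$, and Lemma EC.3 applies to each by the Markov property. This proves the claim.

By a union bound, (EC.5) holds for all $t$ and $N$ with probability at least $1-10T\log_2(4nT)e^{-\lambda}\ge1-e^{-\lambda/2}$. If $N_t=0$ there is nothing to prove. Otherwise, start from the least power of two $N\ge N_t$ and apply (EC.5) with $N,N/2,\ldots,1$. The remaining volume is then zero. The increments are at most

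$$C\lambda^2\big(\min\{N^{3/5},kN^{1/2}\}+N/n\big),$$

and they decrease geometrically. Their sum gives (2). ∎

## EC.2. Proof of Theorem 2

We first record two facts from Hartarsky and Szabó (2022, Theorems 4.3 and 4.7). Let $\xi_t$ be oriented site percolation on $\mathbb Z^2$ with density $\beta>\beta_c$, started from the origin. Let $\tau$ be its extinction time and $\vartheta=\Pr(\tau=\infty)>0$. There are $\gamma>0$ and a vector $v$ such that, for $t\geq 1$:

- **(F1)** $\Pr(t\le\tau<\infty)\le e^{-\gamma t}$.
- **(F2)** If $\|y-tv\|<\gamma t$, the probability that $\tau=\infty$ and $\xi_t$ disagrees at $y$ with the process started from all of $\mathbb Z^2$ is at most $e^{-\gamma t}$.

By reversing paths, the latter process contains $y$ with probability at least $\beta\vartheta$. Harris's inequality and (F2) give $\Pr(y\in\xi_t)\ge\beta\vartheta^2-e^{-\gamma t}$ for these $y$. For $\beta=\beta_c+\epsilon$, it follows that

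$$\mathbf E|\xi_t|\ge c(t+1)^2\qquad\text{for all }t\ge0.\tag{EC.6}$$

**Step 1. Decomposing the regret.** Let $e_t(x)$ be the larger of the two estimation errors for the area of $x$. The estimated and true values of $P_t(x)$ differ by at most $8e_t(x)\mathbb I\{x\in B_t^+\}$. The total variation distance between two product laws is at most the sum of the marginal distances. Since costs lie in $[0,1]$, minimizing under the estimated law loses at most twice this distance. Thus

$$R(T)\le16\sum_{x\in\mathcal W}\sum_I\mathbf E\sum_{t\in I}e_t(x)\mathbb I\{x\in B_t^+\}.$$

Fix $x$ and $I$, measure time from the start of $I$, and write $e_t$, $\delta$, and $\rho$ for short. It suffices to bound the inner expectation by $C\lambda^4(\rho+\ell\delta)$. The events discarded below have total probability at most $CTe^{-\lambda/4}$, so they contribute at most a constant.

**Step 2. Bounding the estimation error.** In each list, the terms $O_i-f_{j_i}(z_i)$ are martingale differences with range of length one. By the Azuma–Hoeffding inequality, outside an event of probability $4(nT)^2e^{-2\lambda}$, every $s$ consecutive terms in the two lists have sum at most $\sqrt{s\lambda}$ in absolute value.

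Suppose a list holds $J$ entries from $I$ at time $t$. Let $z$ be the current parameter and $s_0=\min\{J,\lfloor\lambda/(64\delta^2)\rfloor\}$, with $s_0=J$ if $\delta=0$. For $s\le s_0$, replacing the last $s$ values $z_i$ by $z$ changes the sum by at most $8\delta s\le\sqrt{s\lambda}$. Hence $z\in S_0\cap\cdots\cap S_{s_0}$, and the estimate $\hat z$ also lies in $S_{s_0}$. Since $f_j'\ge\epsilon^7$, we obtain $\epsilon^7s_0|\hat z-z|\le4\sqrt{s_0\lambda}$. Together with $|\hat z-z|\le1$, this gives

$$|\hat z-z|\le C\delta+C\sqrt{\lambda/(1+J)}.\tag{EC.7}$$

In each period with $x\in B_t^+$, only one of the two estimates affects $P_t(x)$, and $x$ then adds an entry to that same list. Keeping only this error in Step 1 and summing (EC.7) gives $C\ell\delta+C\sqrt{\lambda\ell}$. This proves the last row of the table. It also covers all entries when $D_x\le4$, so assume $D_x\ge5$.

Let $\mathcal U=\mathcal G$ for the torus column. For the other column, let $\mathcal U$ be the ball of radius $D_x-2$ around $x$. In the rest of this proof, $N_t=\sum_{u<t}|B_u\cap\mathcal U|$.

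The containment list has $J\ge N_t$. For the spread list, let $F_u=|(B_u^+\setminus B_u)\cap\mathcal U|$. A node of $B_u\cap\mathcal U$ is counted in $F_{u+1}$ if it is extinguished and its right neighbor burns at time $u+1$. This has conditional probability at least $\epsilon^2$. At least a third of these node pairs can be chosen disjoint, so

$$\mathbf E[e^{-F_{u+1}}\mid B_0,\ldots,B_u]\le e^{-c|B_u\cap\mathcal U|}.$$

By the maximal inequality for supermartingales, outside an event of probability $e^{-\lambda}$ the spread list has $J\ge\sum_{u=1}^{t-1}F_u\ge cN_{t-1}-\lambda$ at every $t\ge1$. Since $e_t\le1$, (EC.7) yields

$$e_t\le C\delta+C\sqrt{\lambda/(1+N_{t-1})}.\tag{EC.8}$$

**Step 3. Comparing exposure with volume.** Fix $y\in\{x\}^+$, and let $L_t$ be its exposure from the start of $I$. We show that, outside the discarded events,

$$L_t^2\le C\lambda^4\rho^2N_t\qquad\text{for all }t\le\ell\text{ with }N_t\le\delta^{-2}.\tag{EC.9}$$

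*Monotone parameters on the torus.* We first extend the case $k=\infty$ of Theorem 1 to drift. Let $\sigma=\max\{t\le\ell:N_t\le\delta^{-2}\}$. This is a stopping time because $N_{t+1}$ is known at time $t$. Compare the true law with the law in which the parameters are frozen at their initial values.

The transitions before $\sigma$ involve at most $9\delta^{-2}$ Bernoulli trials. Their frozen probabilities lie in $[\epsilon,1-\epsilon]$ and differ from the true ones by at most $8\delta$. The likelihood ratio up to $\sigma$ therefore has second moment at most $(1+C\delta^2)^{9\delta^{-2}}\le C$ under the frozen law. By the Cauchy–Schwarz inequality, (2) with $k=\infty$ holds for all $t\le\sigma$ outside an event of probability $Ce^{-\lambda/4}$.

One of the two terms in (2) is at least $L_t/2$, and $L_t\le\ell$. Hence

$$L_t^2\le C\lambda^4(\ell^{1/3}+\ell/n)N_t.\tag{EC.10}$$

For a constant parameter outside $\mathcal X_k$, the same argument gives (EC.10) with $k^2$ in place of $\ell^{1/3}$.

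*Monotone parameters on any map.* Put $w=\lfloor(D_x-3)/2\rfloor$ and cut $I$ into $\lceil\ell/w\rceil$ blocks of length at most $\min\{\ell,w\}$. Update the nodes of $\mathcal U$ by the edges of Lemma EC.1. At the start of each block, start a second fire from the burning nodes within distance $w$ of $y$, using the same edges.

During the block, this second fire stays in $\mathcal U$, is contained in the true fire, and agrees with it at $y$. It has the law of a fire on the torus used to define $\mathcal X_k$, whose side exceeds $4w$. Apply (EC.10) to each block and combine the blocks by the Cauchy–Schwarz inequality:

$$L_t^2\le C\lambda^4(1+\ell/w)\min\{\ell,w\}^{1/3}N_t.$$

For a constant parameter outside $\mathcal X_k$, the factor $k^2$ replaces $\min\{\ell,w\}^{1/3}$. Both bounds give (EC.9).

*Vigorous parameters.* Every node of $B_u^+\cap\mathcal U$ burns at time $u+1$ with probability at least $\beta=\beta_c+\epsilon$. Using common uniform variables, the fire therefore contains, within $\mathcal U$ and $I$, a percolation of density $\beta$ started from any burning node.

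For $r\le\min\{w,\ell\}$, start such a percolation from $y$ whenever $y$ is burning and at least $r$ periods have passed since the previous start. Its volume in its first $r$ periods is at most $4r^3$ and has mean at least $cr^3$ by (EC.6). These volumes are independent, and each is at least $c'r^3$ with probability at least $c'$, for a constant $c'>0$. By Chernoff's bound, outside an event of probability $T^2e^{-\lambda}$, the first $j$ runs have total volume at least $cjr^3$ for all such $r$ and all $C\lambda\le j\le T$.

At least $L_t/r-1$ runs finish before time $t$. Take $r=\min\{w,\lfloor L_t/(C'\lambda)\rfloor\}$ with $C'$ large. If $r\ge1$, then $N_t\ge cL_tr^2$. If $r=0$, then $L_t^2\le C'\lambda N_t$. In either case $L_t^2\le C\lambda^2(1+\ell/w^2)N_t$. This gives (EC.9) for both columns, since $w\ge c\sqrt n$ on a torus with one area.

**Step 4. Summing the errors.** Let $t_j$ be the $j$th time in $I$ at which $y$ burns. For $j\ge3$ we have $L_{t_j-1}\ge j-2$. Either $N_{t_j-1}>\delta^{-2}$ or (EC.9) applies, so (EC.8) gives

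$$e_{t_j}\le C\sqrt\lambda\,\delta+\frac{C\lambda^{5/2}\rho}{j-2}.$$

The first two errors are at most one each. Summing over $j\le\ell$ and over the nodes $y\in\{x\}^+$ gives $C\lambda^4(\rho+\ell\delta)$. ∎

## EC.3. Proof of Corollary 1

For parts (a) and (b), apply Theorem 2 to the stationary segments, taking $k=\lambda$ in (b). Concavity gives $\sum_I|I|^{1/6}\le\Lambda^{5/6}T^{1/6}$ and $\sum_I\sqrt{|I|}\le\sqrt{\Lambda T}$.

For a random value $\theta$, let $k(\theta)$ be the least power of two $k$ with $\theta\notin\mathcal X_k$. Then $\Pr(k(\theta)>2^i)\le C\kappa\lambda2^{-4i}$, and hence $\mathbf E\,k(\theta)\le C(\kappa\lambda)^{1/4}$. Apply Theorem 2 conditionally on the values, with $k=k(\theta)$ on each segment.

For part (c), use $\Lambda\le T$ intervals of nearly equal length. Then $\sum_I|I|\delta(x,I)\le2VT/\Lambda$, so

$$R(T)=|\mathcal W|\cdot\tilde O\big(\Lambda^{5/6}T^{1/6}+\sqrt{\Lambda T/n}+VT/\Lambda\big).$$

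Take $\Lambda$ to be the least positive integer that is at least $\min\{V^{6/11}T^{5/11},(V^2nT)^{1/3}\}$. This is at most $T$ because $V\le T$. ∎

## EC.4. Proof of Theorem 3

We use a standard two-point testing argument on each segment, as in Besbes et al. (2015). All parameters lie in $\mathcal Q=[0.4,0.5]\times[2^{-9},2^{-8}]$, whose points are monotone and vigorous. Let $B_0=\mathcal G$.

**Step 1. Keeping the bus exposed.** The fire dominates percolation of density $\beta=0.4$ started from the whole torus. By reversing paths, $\Pr(x\in B_t)$ is at least $\beta$ times the probability that percolation on the torus from one node survives for $T$ steps.

Let $r=\lfloor(M-1)/2\rfloor$. During its first $r$ steps, that process has the same law as on $\mathbb Z^2$, so it survives them with probability at least $\vartheta$. If it dies at a time $u>r$, the descendants of some node at time $u-r$ die after exactly $r$ steps. By (F1), this has probability at most $ne^{-\gamma r}$. For suitable $c_0$ and $M_0$, it follows that

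$$\Pr(x\in B_t)\ge\beta(\vartheta-Tne^{-\gamma r})\ge\beta\vartheta/2=:c_1\qquad\text{for all }t<T.$$

**Step 2. Constructing the instance.** Let $0<\Delta\le2^{-11}$. The pairs $(p,q_0)$ for which both $(p,q_0\pm\Delta)$ lie in $\mathcal Q$ have area at least $0.1\cdot2^{-10}$. If $c_0$ is small, we can choose one for which both points also avoid $\mathcal X$.

Split the horizon into $\Lambda$ nonempty segments of length at most $\ell=\lceil T/\Lambda\rceil$. On each segment use $(p,q_0\pm\Delta)$, with independent uniform signs.

Place one bus at $x$ with unit load and unit generating capacity, and let $\mathcal W=\{x\}$. Generation costs $q_0$ per unit and shedding costs one. As in Xu et al. (2024), the load disappears when the bus burns. Scheduling $\alpha\in[0,1]$ thus costs

$$q_0\alpha+(1-\alpha)\mathbb I\{x\notin B_{t+1}\}.$$

When $x\in B_t$, the regret of the period is $\Delta(1-\alpha)$ under the positive sign and $\Delta\alpha$ under the negative sign.

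**Step 3. Bounding the regret.** Consider a period $t$ that is preceded by $i$ periods of its segment, and fix the other signs. The two possible laws of $(B_0,\ldots,B_t)$ differ in at most $ni$ Bernoulli trials, so their relative entropy is at most an absolute constant times $ni\Delta^2$. If their total variation distance is at most $c_1/2$, the regret of the period, averaged over the sign, is at least

$$
\frac\Delta2\Big(\mathbf E_+\big[\mathbb I\{x\in B_t\}(1-\alpha_t)\big]+\mathbf E_-\big[\mathbb I\{x\in B_t\}\alpha_t\big]\Big)\ge\frac{c_1\Delta}4.
$$

Take $\Delta$ to be a small absolute multiple of $(n\ell)^{-1/2}$. By Pinsker's inequality the bound applies in every period, and the total is at least a constant times $\sqrt{\Lambda T/n}$. Alternatively, take $\Delta=2^{-11}$. The bound then applies in the first period of every segment, where $i=0$, and the total is at least a constant times $\Lambda$.

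Choose the instance with the larger bound. Some sequence of signs has regret at least the average, which proves the theorem after decreasing $c_0$. ∎
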